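# Sampling-and-Classification Optimization of All Threshold Problems with Nearly Linearly Many Queries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Qian and Yu bounded the query complexity of sampling-and-classification (SAC) optimization by $O(n\log n\ln\frac1\delta)$ on four pseudo-Boolean problems. Their bound concerns approximation, and it treats two unverified parameters of the classifier as constants. The property of the problems on which their argument rests is that good and bad solutions are linearly separable.**

**This paper shows that linear separability alone gives a nearly linear bound. One comparison-based algorithm finds the exact minimum of every threshold problem on $\{0,1\}^n$ with $O(n\log^{20}n)$ expected queries, and nothing is assumed about its classifiers. The class contains every injective function with linearly separable sublevel sets, as well as linear functions, linear-fractional functions and LeadingOnes. We also prove that every black-box algorithm needs $\Omega(n\log n)$ queries on this class. Its query complexity is therefore $\widetilde\Theta(n)$.**

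## I. Introduction

A sampling-and-classification (SAC) algorithm labels the solutions it has evaluated as good or bad, fits a classifier, and samples where the classifier predicts good solutions [2], [3]. Qian and Yu [1] studied this scheme on $\{0,1\}^n$ with linear classifiers. For OneMax, linear functions, LeadingOnes and Trap they obtained the approximation bound $O(n\log n\ln\frac1\delta)$.

That bound is conditional. Its constant depends on the error-target dependence and the shrinking rate of the classifier, and no classifier is shown to control these as $n$ grows. The sequential analysis in [4] uses the same parameters. Han et al. [5] criticized both and assumed instead that each classifier covers a fixed fraction of the target region. The guarantees of Hashimoto et al. [6] also depend on controlling the classification error.

Unconditional bounds are known for individual problems. The black-box complexity is $\Theta(n/\log n)$ for OneMax [9] and $\Theta(n\log\log n)$ for LeadingOnes [10], and simple heuristics reach $O(n\log n)$ on both [11], [12]. These results do not settle the general question behind [1]: *does linear separability of the sublevel sets suffice for optimization with about $n$ queries?*

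The difficulty is that the separating hyperplane changes with the level. The better value of a bit can change many times, and learning all the better values at one solution costs $n$ queries. Functions of this kind are the threshold functions of Hammer, Simeone, Liebling and de Werra [7]. We know of no earlier subquadratic query bound for them. For the wider class of completely unimodal functions, the known algorithms are superpolynomial (see [8]). The comparison algorithms of [13], [14] need one fixed linear objective, which [14] minimizes over any subset of the cube with $\widetilde O(n^2)$ comparisons. Methods that estimate normals of level sets [15] query a continuous domain.

This paper answers the question affirmatively.

- Every threshold problem can be solved exactly with $O(n\log^{20}n)$ expected queries (Theorem 1).
- Every algorithm needs $\Omega(n\log n)$ queries on the class, even if it sees function values (Theorem 2).

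When interleaved with two standard routines, our algorithm also meets all four bounds of [1] with probability one (Corollary 1).

Several tools are borrowed. We use group testing by random hashing, and we detect influential bits through Chow parameters [17]. The idea that a weighted random sample avoids a small unknown set follows Clarkson [16]. The hard instances are a variant of LeadingOnes under a cardinality constraint, which was studied for the (1+1)-EA in [18].

Section II gives the preliminaries, Section III the upper bounds, and Section IV the lower bound. Section V concludes.

## II. Preliminaries

### A. Problems and Performance Evaluation

We minimize $f:X\to\mathbb R$, where $X=\{0,1\}^n$ and $n\ge2$. For $S\subseteq[n]$, the point $x\oplus S$ is $x$ with the coordinates in $S$ flipped. Write $y\prec x$ if $f(y)<f(x)$, or if $f(y)=f(x)$ and $y$ is lexicographically smaller than $x$. The symbol $\log$ denotes the base-two logarithm.

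**Definition 1 (Threshold Problem)** *The function $f$ is a threshold problem if, for every $x\in X$, the set $\{y:y\preceq x\}$ is the intersection of $X$ with a halfspace.*

For injective $f$, this says exactly that all sublevel sets are linearly separable. Some condition on ties is necessary: a function that is constant except at one hidden minimum has separable sublevel sets and needs $\Omega(2^n)$ queries.

**Definition 2 ($(\epsilon,\delta)$-Query Complexity [2])** *An algorithm has $(\epsilon,\delta)$-query complexity at most $q$ on $f$ if, with probability at least $1-\delta$, one of its first $q$ queries has value at most $\min f+\epsilon$.*

We allow $\epsilon=0$, which is exact optimization.

### B. Classification-Based Optimization Method

Our algorithm samples uniformly from subcubes, some of which are single points. Subcubes are positive regions of linear classifiers, and they are also the regions used by RACOS [3]. Each sample is labeled by comparing it with an earlier solution.

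The scheme in [1] fixes its thresholds and sample sizes in advance and trains only on the latest sample. We choose both adaptively and keep a model between iterations, so our result is a statement about comparison-based black-box complexity. Fixed thresholds cannot serve the whole class, because an increasing transformation of $f$ can place all its values between two consecutive thresholds. The uniform samples that [1] mixes in with probability $1-\lambda$ are not needed. They can be drawn and ignored, which multiplies the expected cost by $1/\lambda$.

### C. Previous Theoretical Results

Theorems 2–5 of [1] assume $\epsilon>0$, error-target dependence $\theta<1$ and shrinking rate $\gamma>0$. They state the bound
$$O\Big(\big(1-\tfrac{\epsilon}{n}\big)\,n\log n\,\ln\tfrac1\delta\Big)$$
for OneMax, LeadingOnes and Trap. For linear functions whose coefficients have $\ell_1$-norm at most $\rho$, the term $\epsilon/n$ becomes $\epsilon/(2\rho)$. The hidden constant depends on $\gamma$ and $1-\theta$. Our proofs do not use these results.

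## III. Analysis on Discrete Problems

In Subsections A–D, $f$ is an arbitrary threshold problem.

### A. On the Structure of Threshold Problems

For $v\in\mathbb R^n$, write $v(S)=\sum_{i\in S}v_i$.

**Lemma 1** *For each $x\in X$ there is $v^x\in\mathbb R^n$ such that $v^x(S)<0$ when $x\oplus S\prec x$, and $v^x(S)>0$ when $x\oplus S\succ x$.*

*Proof.* Take an affine function that is negative on $\{y:y\prec x\}$ and positive on the rest of $X$. Take a second one that does the same for $\{y:y\preceq x\}$. Their signs differ only at $x$, so some convex combination $g$ vanishes at $x$ and has their common sign elsewhere. Put $v^x_i=g(x\oplus\{i\})$. Then $v^x(S)=g(x\oplus S)$. ■

Fix one such vector for each $x$. We drop the superscript when $x$ is clear. The algorithm never learns $v$, but one query gives the sign of $v(S)$. We use the following terms at a point $x$.

- The *weight* of $S$ is $\|S\|=\sum_{i\in S}|v_i|$, and its *depth* is $-v(S)$.
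- Coordinate $i$ is *negative* or *positive* according to the sign of $v_i$, which is never zero.
- The *capacity* $C$ is the total weight of the negative coordinates. It is zero only at the $\prec$-minimum.
- The *center* $c^x$ is $x$ with all negative coordinates flipped.
- A set $S$ is *affordable* if $\|S\|\le C$. By Lemma 1, this is equivalent to $c^x\oplus S\preceq x$.

The coordinates whose center value can still change form the set
$$T_x=\{i: c^y_i\ne c^x_i\text{ for some }y\preceq x\}.$$

**Lemma 2** *Let $y\preceq x$, and let $E$ be the set on which $c^x$ and $c^y$ differ. If $S$ is affordable at $y$, then $S\cup E$ is affordable at $x$. Moreover, $T_x$ is affordable at $x$.*

*Proof.* We have $c^x\oplus(S\cup E)=c^y\oplus(S\setminus E)\preceq y\preceq x$. The second claim follows by induction along $\prec$: the set $T_x$ is empty at the minimum, and $T_x=T_y\cup E$ when $y$ immediately precedes $x$. ■

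Lemma 2 already gives $O(n^2)$ queries by jumping from $x$ to $c^x$ repeatedly, as in Dinkelbach's method [19]. Indeed, the subcube through $c^x$ with free set $T_x$ lies in $\{y:y\preceq x\}$, so it loses a dimension within every two improving jumps. Our task is to avoid paying $n$ queries per step.

When $C>0$, call $j$ *heavy at $x$* if the coordinates $i$ with $|v_i|\le|v_j|$ have total weight at least $1.2C$.

**Lemma 3** *Let $x_1\succeq\dots\succeq x_N$, and let $j_k$ be heavy at $x_k$. Suppose that whenever $k<l$ and $j_k=j_l=j$, some $y$ with $x_k\succeq y\succeq x_l$ has $c^y_j\neq c^{x_k}_j$. Then $N\le73n$.*

*Proof.* Walk through $X$ in increasing $\prec$-order, carrying a random affordable set $Y$ that starts empty. At each move, add to $Y$ the coordinates on which the center changes. Lemma 2 keeps $Y$ affordable. Put $q_i=\Pr[i\notin Y]$. The potential $\sum_iq_i^2$ starts at $n$, and moves do not increase it.

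On reaching $x_k$, process the index $k$, unless it is the largest index with coordinate $j=j_k$. Let $l>k$ be the next index with that coordinate. By hypothesis, $j$ was added to $Y$ after the walk left $x_l$. It can be removed only when an index with coordinate $j$ is processed, so now $q_j=0$.

Since $\sum_i|v_i|(1-q_i)\le C$ and $j$ is heavy, some $i$ with $|v_i|\le|v_j|$ has $q_i\ge1/6$. Processing consists of the following exchange: if $i\notin Y$, replace $j$ by $i$ with probability $1/2$. The set stays affordable. The pair $(q_i,0)$ becomes $(q_i/2,q_i/2)$, so the potential falls by $q_i^2/2\ge1/72$.

Hence at most $72n$ indices are processed, and at most $n$ are not. ■

### B. The Algorithm

Let $L=\lceil\log n\rceil+L_0$, where $L_0$ is a large absolute integer. In bounds expressed through $L$, the constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $L_0$. A *random rate* is uniform on $\{2^{-1},\dots,2^{-2L}\}$. A *$\sigma$-subset* of $V$ contains each element independently with probability $\sigma$.

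The model consists of an incumbent $x$ and a family of *batches*. A batch is a set of coordinates with a level in $\{1,\dots,L\}$. The level of a coordinate is the largest level of a batch containing it, or $0$ if there is none. Let $V_k$ be the set of coordinates of level $k$. The incumbent changes only on $V_0$.

The members of a batch are held at values that once looked best. Level $\ell$ is searched for mistakes about once in $2^{\ell+1}$ rounds, with effort proportional to $2^\ell$. If a level carries too much weight for this search to work, we can find coordinates whose center value will never change and move them higher.

A batch of level at least 2 stores a record $(x^0,A)$. To *filter it by $j$* means to remove $j$ and keep only those members $i$ with $v^{x^0}(A\cup\{i,j\})>0$. All other sign tests refer to the current incumbent.

**Algorithm 1 (Main Loop).** Start from any $x$, with no batches. Repeat the following round.

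1. If $x\oplus V_0\prec x$, set $x\leftarrow x\oplus V_0$.
2. Perform at most one action. For each $\ell\in\{1,\dots,L\}$, the action is Release$(\ell)$ with probability $2^{-\ell-1}$ and Create$(\ell)$ with probability $2^{-\ell}L^{-3}$.

**Probe$(V,r)$.** Draw a random rate $\sigma$. Place the elements of $V$ independently and uniformly in $1/\sigma$ cells. Test the first $\min\{rL^5,1/\sigma\}$ cells, and return the union of those with $v(\text{cell})<0$.

**Stump$(A,S)$**, for disjoint $A$ and $S$. Draw $200L$ uniform subsets $U\subseteq S$. Label $U$ by $+1$ if $v(A\cup U)<0$ and by $-1$ otherwise. List every $i\in S$ for which the sample mean of $\text{label}\cdot(2\,\mathbb I[i\in U]-1)$ has absolute value at least $3/8$. Return a uniformly random listed coordinate, if there is one.

**Release$(\ell)$.**

1. Let $B=\text{Probe}(V_\ell,2^\ell)$, and stop if $B$ is empty.
2. Halve $B$ repeatedly, keeping a half with negative sum, until one negative coordinate $j$ remains.
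3. *Strike* every batch containing $j$. A struck batch is deleted if it has level 1 or has been struck before. Otherwise it is filtered by $j$.

**Create$(1)$.** Draw a random rate $\sigma$ and a $\sigma$-subset $S$ of $V_0$. If Stump$(\emptyset,S)$ returns $j$, make $\{j\}$ a batch of level 1, and flip $x_j$ if $v_j<0$.

**Create$(\ell)$**, for $\ell\ge2$, with $r=2^\ell$.

1. Choose $k$ uniformly from $\{0,\dots,\ell-1\}$. Put $V=V_k$ and $B=\text{Probe}(V,r)$.
2. Draw a random rate $\sigma$ and a $\sigma$-subset $R$ of $V\setminus B$. Put $B'=B\cup R$.
3. Repeat $L^4$ times: draw a fresh random rate $\sigma'$ and a $\sigma'$-subset $S$ of $V\setminus B'$, and add $S$ to $B'$ if $v(S)>0$ and $v(B'\cup S)<0$.
4. Choose $A$ uniformly among $B$, $B'$ and $B'\setminus R$.
5. Put $M=\emptyset$. Repeat $\lceil rL^{5/2}\rceil$ times: draw a $\sigma$-subset $S$ of $V\setminus(A\cup M)$, and add the output of Stump$(A,S)$ to $M$ if it is a positive coordinate.
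6. If $M\ne\emptyset$, make it a batch of level $\ell$ with record $(x,A)$, and filter it by a uniformly random $a\in M$.

The incumbent only decreases in the order $\prec$. If $i$ belongs to a batch whose creation began at incumbent $x^0$, then $x_i=c^{x^0}_i$ for as long as it remains a member. Consequently,
$$\text{a strike through }j\text{ at incumbent }y\text{ implies }c^y_j\ne c^{x^0}_j,\text{ and so }j\in T_{x^0}.\tag{1}$$

**Theorem 1** *On every threshold problem, Algorithm 1 evaluates a global minimum within $O(n\log^{20}n)$ queries in expectation. With independent restarts, its $(\epsilon,\delta)$-query complexity belongs to*
$$O\Big(n\log^{20}n\,\big\lceil\log\tfrac1\delta\big\rceil\Big)$$
*for all $\epsilon\ge0$ and $0<\delta<1$. The constants are absolute.*

### C. On the Subroutines

Fix an incumbent $x$ with $C>0$, and put
$$W_V(s)=\sum_{i\in V}\min\{|v_i|,s\}.$$
We write $\sigma\simeq p$ for $p/2<\sigma\le p$. Every target $p$ below is at most $1/2$ and is $\Omega(1/(nL^4))$. A random rate therefore meets it with probability $1/(2L)$.

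**Lemma 4** *Let $S$ be a $\sigma$-subset of $V$, and let $s>0$.*

*(i) $\Pr[\|S\|\ge s]\le\sigma W_V(s)/s$.*

*(ii) Let $\mathcal P$ be a family of $k$-element subsets of $\{i\in V:|v_i|\ge s\}$, and suppose $\sigma W_V(s)\le s/2$. With probability at least $|\mathcal P|\sigma^k/2$, some $P\in\mathcal P$ satisfies $P\subseteq S$ and $\|S\setminus P\|<s$.*

*Proof.* Part (i) is Markov's inequality for $\sum_{i\in S}\min\{|v_i|,s\}$. By (i) and independence, the event in (ii) has probability at least $\sigma^k/2$ for each $P$. These events are disjoint, because each forces $P=\{i\in S:|v_i|\ge s\}$. ■

Call $\mu>0$ a *significant scale* of $V$ if at least $C/(10L^2\mu)$ coordinates of $V$ have $v_i\le-\mu$. Such a scale is at most $C$.

**Lemma 5** *(i) Let $s\ge0$. If $\{i\in V:v_i\le-s\}$ has weight at least $C/(10L)$, then $V$ has a significant scale $\mu\ge s$.*

*(ii) If $\mu$ is a significant scale of $V$ and $W_V(\mu)\le4rL^3C$, then Probe$(V,r)$ returns a set of depth at least $\mu/2$ with probability $\Omega(1/L)$.*

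*Proof.* (i) Sort the weights in that set as $\mu_1\ge\mu_2\ge\cdots$. If none is significant, then $\mu_k<C/(10L^2k)$ for every $k$. Their sum is then below $C/(10L)$.

(ii) Condition on $\sigma\simeq\mu/(4W_V(\mu))$. The number $k$ of coordinates with $v_i\le-\mu$ satisfies $k\cdot rL^5\sigma\ge1/320$. With probability $\Omega(1)$, one of them therefore lands in a tested cell.

The positive coordinates are placed independently of the negative ones. By Lemma 4(i), those in this cell have weight below $\mu/2$ with probability at least $1/2$. The cell then has depth at least $\mu/2$, and the other returned cells only add depth. ■

In a call Stump$(A,S)$, the *influence* of $i\in S$ is the probability that toggling $i$ changes the label of a uniform $U\subseteq S$.

**Lemma 6** *(i) A coordinate of influence at least $1/2$ is returned with probability at least $1/32$.*

*(ii) Let $a,b\in S$ be distinct, with $|v_a|\ge|v_b|$. Suppose that for every choice of $U\setminus\{a,b\}$, the four completions do not all have the same label. Then $a$ has influence at least $1/2$.*

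*Proof.* (i) The label is increasing or decreasing in each coordinate, so its absolute correlation with a coordinate equals that coordinate's influence. By Hoeffding's inequality, all sample correlations are within $1/8$ of their means with probability at least $1-2ne^{-200L/128}\ge1/2$. The list then includes every coordinate of influence at least $1/2$, and only coordinates of influence at least $1/4$. By Parseval's identity, it has at most 16 entries.

(ii) The four sums have the form $t$, $t+|v_b|$, $t+|v_a|$ and $t+|v_a|+|v_b|$, where $t<0\le t+|v_a|+|v_b|$. If $t+|v_a|\ge0$, toggling $a$ changes the label at $t$. Otherwise it changes the label at $t+|v_b|$. ■

Call $V_k$ *overloaded* if it has a significant scale $\mu$ with $W_{V_k}(\mu)>2^{k+2}L^3C$. Call a new batch of level $\ell$ *permanent* if, however the run continues, it is never deleted and some fixed $2^\ell$ of its members are never removed.

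**Lemma 7** *If some $V_k$ is overloaded, then there is $\ell\in\{2,\dots,L\}$ for which Create$(\ell)$ makes a permanent batch with probability $\Omega(L^{-7})$.*

*Proof.* Let $V=V_k$, and let $\mu$ witness the overload. Choose $r=2^\ell$ with $rL^3C<W_V(\mu)\le2rL^3C$. Then $\ell\ge k+2$, and $\ell\le L$ because $W_V(\mu)\le nC$.

By Lemma 5(ii), with probability $\Omega(L^{-2})$ step 1 chooses $V$ and obtains a set $B$ of depth $D\in[\mu/2,C]$. Condition on this, and put $W=W_V(D)\ge rL^3C/2$.

*A large class of positive coordinates.* Consider the following classes in $V$, each with an associated number $\omega$:

- the class $\{i:v_i\ge D\}$, with $\omega=D$;
- the classes $\{i:\omega\le v_i<1.2\omega\}$, with $\omega=D/1.2^h$ and $1\le h\le4L$.

Every other coordinate is negative or has weight below $D/n$. Together these contribute at most $2C\le W/2$ to $W$. Hence some class $G$ satisfies
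$$|G|\omega\ge\frac{W}{12L}\ge\frac{rL^2C}{24}.\tag{2}$$
As $\omega\le C$, both $C/\omega$ and $2r$ are at most $|G|/4$. In a set of positive depth, the positive coordinates have weight below $C$. Such a set therefore contains at most $|G|/4$ members of $G$.

Condition on $\sigma\simeq\omega/(20W)$ in step 2, which has probability $1/(2L)$. Then $\sigma|G|=\Omega(1/L)$, and Lemma 4(ii) applies to all subsets of $V$ with $s=\omega/10$.

*Adjusting the depth.* We claim that, with probability $\Omega(1/L)$,
$$0.5\omega\le-v(A)\le1.8\omega.\tag{3}$$
If $D\le1.8\omega$, the choice $A=B$ works. Otherwise all members of $G$ have weight below $1.2\omega$. By Lemma 4(ii), with probability $\Omega(1/L)$ the set $R$ consists of one member of $G$ and a remainder of weight below $\omega/10$. In that case $0.9\omega<v(R)<1.3\omega$. During step 3, the depth $s$ of $B'$ then stays in $(0,D]$ and never increases.

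Consider an iteration with $s\ge1.3\omega$ and $\sigma'\simeq s/(26W)$. The depth decreases by at least $v(S)\,\mathbb I[\|S\|<s]$. For $i\in G\setminus B'$ we have $v_i<12s/13$, and Lemma 4(i) gives $\Pr[\|S\setminus\{i\}\|<s/13]\ge1/2$. The expected decrease is therefore at least
$$\sum_iv_i\Pr[i\in S,\ \|S\|<s]\ \ge\ \sigma'\Big(\tfrac38|G|\omega-C\Big)\ \ge\ \tfrac18\sigma'|G|\omega=\Omega(s/L).$$
After averaging over $\sigma'$, each iteration multiplies the expectation of $s\,\mathbb I[s\ge1.3\omega]$ by at most $1-\Omega(L^{-2})$. Since $D/\omega\le1.2^{4L}$, step 3 ends with $s<1.3\omega$ with probability at least $1/2$.

If this final $s$ is at least $0.5\omega$, then $A=B'$ satisfies (3). Otherwise $A=B'\setminus R$ does. This proves the claim, and we condition on (3).

*Collecting members.* While $|M\cap G|<2r$, at least $|G|/2$ members of $G$ lie outside $A\cup M$. By Lemma 4(ii), with probability $\Omega(L^{-2})$ the next set $S$ consists of two of them and a remainder of weight below $\omega/10$. By (3), the sum $v(A\cup U)$ is then negative if $U$ contains neither of the two, and positive if it contains both. By Lemma 6, one of them joins $M$ with probability at least $1/32$.

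The expected number of repetitions needed to reach $|M\cap G|\ge2r$ is thus $O(rL^2)$. By Markov's inequality, step 5 achieves this with probability $1-O(L^{-1/2})$.

By Lemma 2, at most $4C/\omega$ coordinates of $T_x$ have weight at least $\omega/4$. The probability that step 5 ever samples one of them is at most
$$\lceil rL^{5/2}\rceil\,\sigma\cdot4C/\omega=O(L^{-1/2}).$$
So with probability at least $1/2$ we have $|M\cap G|\ge2r$ and
$$v_j<\omega/4\quad\text{for all }j\in M\cap T_x.\tag{4}$$

*Filtering.* Sort $M\cap G$ by increasing weight, and call its last $r$ elements the *core*. With probability $\Omega(L^{-5/2})$, the element $a$ of step 6 is among the first $r$. The core passes the filter by $a$, since $v(A)+2\omega>0$.

Suppose the batch is later struck through $j$. By (1) and (4), $v_j<\omega/4$, where $v$ still denotes the weights at creation. Since $j$ passed the filter by $a$, every core element $i$ satisfies
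$$v(A)+v_j+v_i\ge v(A)+v_j+v_a>0.$$
The core thus also passes the filter by $j$. Every survivor $i$ of that filter has $v_i>-v(A)-v_j>\omega/4$, so it lies outside $T_x$ by (4). By (1), no second strike can occur, and the batch is permanent.

The total probability is $\Omega(L^{-2}\cdot L^{-1}\cdot L^{-1}\cdot L^{-5/2})$, which is $\Omega(L^{-7})$. ■

**Lemma 8** *Suppose that $V_0$ is not overloaded, that $v(V_0)\ge0$, and that the negative coordinates of $V_0$ have weight at least $0.9C$. Then Create$(1)$ selects a coordinate that is heavy at $x$ with probability $\Omega(L^{-11})$.*

*Proof.* All coordinates in this proof belong to $V_0$. Put $\Lambda=5L^3C$, and let $s$ be the largest number in $(0,C]$ with $W_{V_0}(s)\le\Lambda$. Give coordinate $i$ the *length* $\min\{|v_i|,s\}$.

Each sign has total length at least $0.8C$. For $s=C$, this holds because each sign has weight at least $0.9C$. For $s<C$ we have $W_{V_0}(s)=\Lambda$. As $V_0$ is not overloaded, it has no significant scale $\mu\ge s$. By Lemma 5(i), the negative coordinates of weight below $s$ then total at least $0.8C$. The positive lengths total at least $\Lambda-C$.

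*Choosing a scale.* For each sign separately, lay out its coordinates in order of increasing $|v_i|$, as consecutive intervals of these lengths starting at $0$. The intervals are open on the left and closed on the right. For $t\in[0.6C,0.8C]$, let $h(t)$ be the coordinate of larger weight among the two that cover $t$, with ties broken arbitrarily. Its length $\omega(t)$ is nondecreasing in $t$ and lies in $[0.6C/n,C]$.

Divide $[0.6C,0.8C]$ into $L$ pieces of length $\Delta=C/(5L)$. The function $\omega(t)$ cannot more than double on every piece. So some piece $[t_0,t_1]$ has $\omega(t_1)\le2\omega$, where $\omega=\omega(t_0)$.

Call the sign of $h(t_0)$ *primary* and the other sign *secondary*. We record four facts.

- Every $j$ with $|v_j|\ge|v_{h(t_0)}|$ is heavy. Indeed, the coordinates of both signs that meet $(0,t_0]$ have total weight at least $2t_0\ge1.2C$, and none outweighs $h(t_0)$.
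- The set $G$ of primary coordinates meeting $[t_0,t_1]$ has at least $\Delta/(2\omega)$ elements. Each has weight at least $|v_{h(t_0)}|\ge\omega$.
- The primary coordinates of weight below $\omega$ have total weight at most $t_0$.
- The secondary coordinates meeting $(0,t_1]$ have lengths at most $2\omega$, and total length at least $t_1$.

*Case 1: among these secondary coordinates, those of length at least $\omega/2$ have total length at least $\Delta/2$.* There are at least $\Delta/(4\omega)$ of them. Condition on $\sigma\simeq\omega/(4\Lambda)$. By Lemma 4(ii), with probability $\Omega((\Delta/\Lambda)^2)=\Omega(L^{-8})$, the set $S$ consists of one of them, one member of $G$, and a remainder of weight below $\omega/2$.

If $U$ contains exactly one of these two coordinates, then $v(U)$ has the sign of that coordinate. By Lemma 6(ii), the one of larger weight has influence at least $1/2$. By the first fact, it is heavy.

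*Case 2: otherwise.* Now the secondary coordinates of weight below $\omega/2$ have total weight at least $t_0+\Delta/2$. Choose $u\in\{v,-v\}$ to be positive on secondary coordinates, and condition on $\sigma\simeq\omega/(40L\Lambda)$.

Fix $a\in G$ and put $S'=S\setminus\{a\}$. By Lemma 4(i), each secondary $i$ of weight below $\omega/2$ satisfies $\Pr[i\in S',\ \|S'\|<\omega]\ge\sigma(1-\frac1{20L})$. With the third fact, this gives
$$\mathbb E\big[u(S')\,\mathbb I[\|S'\|<\omega]\big]\ \ge\ \sigma\Big[\big(1-\tfrac1{20L}\big)\big(t_0+\tfrac\Delta2\big)-t_0\Big]\ \ge\ \frac{\sigma\Delta}4.$$
The variable inside the expectation is at most $\omega$, and $S'$ is independent of whether $a\in S$. So the event
$$a\in S,\qquad\|S'\|<\omega,\qquad u(S')>0$$
has probability at least $\sigma^2\Delta/(4\omega)$. These events are disjoint for different $a\in G$. Their union has probability $\Omega((\sigma\Delta/\omega)^2)=\Omega(L^{-10})$.

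On such an event, pair each $U\subseteq S'$ with $S'\setminus U$. At least one set in each pair has $u(U)>0$, while $u(U\cup\{a\})<0$ always holds. Hence the heavy coordinate $a$ has influence at least $1/2$.

In both cases the rate is drawn with probability $1/(2L)$, and Lemma 6(i) completes the proof. ■

### D. On General Threshold Problems

*Proof of Theorem 1.* Fix an integer $t$. Among the first $t$ rounds, count those in which $C>0$ after step 1. They form an initial segment, whose length we denote by $\tau$. Classify each counted round by its state after step 1:

- type (a), if some $V_k$ is overloaded;
- type (b), if none is overloaded and the negative coordinates of some $V_\ell$, $\ell\ge1$, have weight at least $C/(10L)$;
- type (c), otherwise.

Let $\tau_a,\tau_b,\tau_c$ be the numbers of rounds of each type. The type is determined before the action is drawn, so conditional expectations can be summed over rounds.

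*Type (a).* A new batch of level $\ell$ takes its members from lower levels. The sets of never-removed members of the permanent batches of level $\ell$ are therefore disjoint. Hence the sum of $2^{\text{level}}$ over all permanent batches is at most $nL$. By Lemma 7, a round of type (a) increases this sum by $\Omega(2^\ell\cdot2^{-\ell}L^{-3}\cdot L^{-7})$ in expectation. Thus $\mathbb E\tau_a=O(nL^{11})$.

*Type (c).* The negative coordinates of $V_0$ have weight at least $0.9C$, and step 1 ensures $v(V_0)\ge0$. By Lemma 8, the round selects a heavy coordinate through Create$(1)$ with probability $\Omega(L^{-14})$.

Between two such selections of the same coordinate, its level-1 batch must be struck. By (1), the selections satisfy the hypothesis of Lemma 3, so there are at most $73n$ of them. Thus $\mathbb E\tau_c=O(nL^{14})$.

*Type (b).* Let $Z$ be the sum of $2^\ell$ over the calls Release$(\ell)$ in counted rounds that find a negative coordinate. By Lemma 5, a round of type (b) adds $\Omega(1/L)$ to $Z$ in expectation.

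Each such call strikes a batch of level $\ell$, and a batch is struck at most twice. So $Z$ is at most twice the sum of $2^\ell$ over the calls Create$(\ell)$ in counted rounds. The latter sum has expectation $L^{-2}\,\mathbb E\tau$. It follows that
$$\mathbb E\tau_b=O(1/L)\,\mathbb E\tau\le\tfrac12\mathbb E\tau$$
when $L_0$ is large.

Together these bounds give $\mathbb E\tau=O(nL^{14})$. By monotone convergence, the same bound holds without the truncation at $t$.

Charge the at most two filters of a batch to its creation. An action of level $\ell$ then costs $O(2^\ell L^5)$ queries, so a round costs $O(L^6)$ in conditional expectation. The expected total is $O(nL^{20})$.

Finally, a run stopped at twice this bound fails with probability at most $1/2$. Hence $\lceil\log(1/\delta)\rceil$ independent runs suffice. ■

### E. On the Classical Problems

**Proposition 1** *The following are threshold problems:*

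*(i) every ratio $p/q$ of affine functions with $q>0$ on $X$, and in particular every linear function;*

*(ii) the minimization version of LeadingOnes, with any bit order and any target string.*

*Proof.* The linear form $\beta(y)=\sum_i2^{-i}y_i\in[0,1)$ represents the lexicographic order. Fix $x$.

(i) For sufficiently small $\eta>0$, the relation $y\preceq x$ is equivalent to
$$p(y)-f(x)q(y)+\eta\,(\beta(y)-\beta(x))\le0.$$

(ii) Let $e_i(y)$ indicate that the $i$-th bit in the given order differs from the target. This is an affine function of $y$. If $x$ has $k<n$ correct leading bits, then $y\preceq x$ is equivalent to
$$\beta(y)-\beta(x)-(1-e_{k+1}(y))+2\sum_{i\le k}e_i(y)\le0.$$
For $k=n$, use $\sum_ie_i(y)\le0$. ■

Trap, as defined in [1], equals $-\sum_ix_i$ except at $0^n$, where its value is $-(n+1)$. It is covered by the next statement. The two auxiliary routines used there are standard (compare [11]), and we claim no novelty for them.

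**Corollary 1** *One comparison-based algorithm, which is not told the problem, satisfies Theorem 1 and has the following guarantees with probability one. It minimizes every linear function with $O(n)$ queries. For integer $0\le\epsilon\le n$, it reaches gap at most $\epsilon$ with $O(1+(n-\epsilon)\log n)$ queries on OneMax and LeadingOnes, and also on Trap if $\epsilon\ge1$.*

*Proof.* Alternate queries among Algorithm 1 and two separate routines.

The first routine flips each bit once and keeps improvements. It solves a linear function with $n+1$ queries. After $k$ flips, its gap on OneMax is at most $n-k$. On Trap it either evaluates the optimum or behaves as on OneMax, so its gap is at most $n+1-k$.

The second routine compares its point with the point obtained by flipping all unfixed bits, and stops if the values agree. Otherwise it bisects a shortest path between the two points to find neighbors with different values. It moves to the better neighbor and fixes the bit in which they differ. One such pass costs $O(\log n)$ queries.

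On LeadingOnes every fixed bit is correct, so the two endpoint values differ while an unfixed bit remains. Fixing the $i$-th bit in the order produces a point with at least $i$ correct leading bits. After $k$ passes, some evaluated point therefore has gap at most $n-k$. ■

## IV. Lower Bound

The classical threshold problems can all be solved with $o(n\log n)$ queries: linear functions by Corollary 1, and LeadingOnes by [10]. The whole class is strictly harder.

Let $m=\lfloor n/2\rfloor$, $|x|=\sum_ix_i$ and $g(x)=|x|+\beta(x)$.

**Definition 3 (Hidden Prefix Problem)** *For a sequence $\pi=(\pi_1,\dots,\pi_m)$ of distinct coordinates, let $k_\pi(x)$ be the largest $k\le m$ with $x_{\pi_1}=\dots=x_{\pi_k}=1$. The problem is to minimize*
$$f_\pi(x)=g(x)-(n+1)\,k_\pi(x)\,\mathbb I[|x|\le m].$$

The function $f_\pi$ is injective. Its minimum is the indicator vector of $\{\pi_1,\dots,\pi_m\}$.

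**Theorem 2** *Each $f_\pi$ is a threshold problem. For every randomized algorithm with access to function values, there is $\pi$ such that the expected number of queries until it evaluates the minimum of $f_\pi$ is at least*
$$\frac n4\ln\frac n2-\frac n2.$$
*In particular, the worst-case $(0,\frac12)$-query complexity on threshold problems is $\Omega(n\log n)$.*

*Proof.* Fix $x$. If $|x|>m$, its sublevel set is $\{y:g(y)\le g(x)\}$. If $x$ is the minimum, its sublevel set is a single vertex. In the remaining case, put $k=k_\pi(x)<m$ and $b=\max_{|y|\le m}g(y)$. The sublevel set is then given by
$$g(y)\le g(x)+(b-g(x))\,y_{\pi_{k+1}}-(n+2)\sum_{i\le k}(1-y_{\pi_i}).$$
All these sets are halfspaces of $X$.

Now draw $\pi$ uniformly. We may assume that the algorithm finds the minimum almost surely. We reveal $\pi$ only as needed to answer queries. In *stage $k$*, exactly $\pi_1,\dots,\pi_k$ have been revealed.

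A query $x$ needs no new information if $|x|>m$ or if $x$ is zero on a revealed coordinate. Otherwise we perform a *trial*, which asks whether $x_{\pi_{k+1}}=1$. If it fails, the value of $x$ is determined. If it succeeds, we reveal $\pi_{k+1}$ and continue with the same query in the next stage. Each query causes at most one failed trial. When the minimum has been evaluated, exactly $m$ trials have succeeded.

At the start of stage $k$, the coordinate $\pi_{k+1}$ is uniform among the $n-k$ unrevealed ones, given the history and the algorithm's random bits. The sets tried up to the first success are determined by this information, and each contains at most $m-k$ unrevealed coordinates. So the stage ends within $t$ trials with probability at most $tp_k$, where $p_k=(m-k)/(n-k)$. Its expected number of trials is at least
$$\sum_{t\ge0}\max\{0,1-tp_k\}\ge\frac1{2p_k}\ge\frac{n}{4(m-k)}.$$
Summing over $0\le k<m$ and subtracting the $m$ successes gives the stated bound on average over $\pi$, and hence for some $\pi$.

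An algorithm with $(0,\frac12)$-query complexity $q$ on all these problems has expected cost at most $2q$ under independent restarts. This gives the last claim. ■

## V. Conclusions

The conditional bounds of [1] suggested that linearly separable sublevel sets make optimization possible with about $n$ queries. Theorems 1 and 2 establish this for exact optimization of every threshold problem. The expected query complexity of the class lies between $\Omega(n\log n)$ and $O(n\log^{20}n)$, and comparisons suffice for the upper bound.

We have not optimized the exponent 20, and the algorithm is not intended for practical use. The analysis concerns this algorithm, and gives no guarantee for RACOS or for an arbitrary consistent classifier. It remains open whether $O(n\log n)$ queries suffice for the whole class. It is also open whether the condition on ties can be replaced by requiring only that every non-optimal solution has a strictly better neighbor.
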